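# Importance Sampling of Large Cascades in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large cascades can be exponentially rare, which puts them out of reach of plain simulation. Nguyen, Nguyen, Phan and Dinh showed how to sample a cascade conditioned on having at least two nodes, and set larger thresholds aside as too costly.

We determine how far this conditioning can be pushed in the independent cascade model. For any network, source and threshold $k$, our sampler returns cascades with at least $k/\alpha$ nodes. Up to a factor $1/(1-\epsilon)$, it inflates no probability by more than exact conditioning on size at least $k$ would. It also returns a number between $(1-\epsilon)\Pr[\text{size}\ge k]$ and $\Pr[\text{size}\ge k/\alpha]$, however small these are. For input size $N$, the slack is $\alpha=O(\log^3N)$ in polynomial time on undirected networks. On directed networks it is $O(k^\gamma\log^6N)$ in polynomial time for every fixed $\gamma>0$, and $O(\log^9N)$ in quasi-polynomial time. A converse reduction shows that the best directed slack equals, up to polylogarithmic factors and polynomial changes of input size, the best approximation ratio for the quota version of directed Steiner tree. The main tool is a concentration inequality for cascade sizes that depends on neither depth nor degree.

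## I. Introduction

Most cascades in a network die quickly. Those of greatest interest, such as a viral message or a major outbreak, are large and may be very rare. Plain simulation needs about $1/\tau$ runs to see an event of probability $\tau$, so it says little about them.

Nguyen, Nguyen, Phan and Dinh [1] brought importance sampling to the reverse cascades of Borgs et al. [3]. Their sketch, SKIS, keeps only cascades with at least two nodes. It generates them by forcing one edge at the source to be live, and it computes their total probability in closed form. The authors remark that conditioning on larger sizes would reduce variance further, at a much higher computational cost. This leaves a basic question: *for which $k$ can we efficiently generate cascades of size at least $k$ and compute their probability?*

Exact conditioning is NP-hard for general $k$, so some slack in the threshold is needed. In this paper we identify that slack. Our sampler simulates the network, then uses a Steiner tree algorithm to choose a few more edges to force. Our contributions are as follows.

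- We give an importance sampler and a tail estimator for every threshold on every network (Theorem 1). The slack is polylogarithmic in polynomial time on undirected networks, and in quasi-polynomial time on directed networks. The error in the probability is only a factor $1-\epsilon$.

- We prove that the upper tail of the cascade size is controlled by what a few seeds, chosen in hindsight, cover in an ordinary sample graph (Theorem 2). It follows that a cascade of probability $e^{-J}$ can be reproduced, up to a polylogarithmic factor in size, by forcing $J\cdot\mathrm{polylog}\,N$ edges in one of polynomially many simulations (Theorem 3).

- We prove a converse (Theorem 4). Polynomial-time slack $N^{o(1)}$ on directed networks would give a randomized $n^{o(1)}$-approximation for directed Steiner tree. A deterministic one is known to imply FPT = W[1] (see [21]).

**Related work.** Forward cascades with at least one non-seed node are sampled in [4]. Relative-error schemes for rare connection events on general graphs are known for all-terminal reliability, which is the undirected case $k=n$ [5], and for two-terminal reliability [6]. We use the latter as a subroutine. Cascade size distributions have been computed by message passing, which is exact on trees [7], and rare outbreaks have been simulated by Markov chains [8]. Steiner-type problems have been used to reconstruct a most likely cascade [9]. We know of no earlier worst-case guarantee for exponentially small tails at general thresholds on general networks.

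The variance bound of Sadeh, Cohen and Kaplan [10] grows with the number of diffusion steps. Hutchcroft [11] proved a universal concentration bound for the largest cluster in undirected percolation. The undirected case of Theorem 2 follows his method of splitting a tree and applying the BK inequality. The directed case needs a different argument, which borrows entropy regularization from decremental algorithms [13] and binary merging from [14]. Estimating a count by random optimization goes back to Barvinok [12]. Selecting a cheap piece of an optimal solution, as in Lemma 8, is familiar from orienteering [15].

**Organization.** Section II defines the model and the problem. Section III presents the sampler. Section IV gives the structural results, and Section V derives the guarantees and lower bounds. Section VI treats other settings, and Section VII concludes. Longer proofs are in the Appendix.

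## II. Preliminaries

### A. Independent Cascade Model

A network $\mathcal G=(V,E,w)$ has $n$ nodes, $m$ directed edges and rational weights $w(e)\in(0,1]$. A *sample graph* $g\subseteq E$ contains each edge $e$ independently with probability $w(e)$, and its edges are called *live* [2]. The cascade $\eta_g(S)$ is the set of nodes reachable from $S$ in $g$, including $S$. In an *undirected* network each edge has one coin and can be used in both directions. Statements cover both cases unless they say otherwise.

Throughout, $N$ is an integer that is at least the bit length of the input, $1/\epsilon$, and a large absolute constant. In particular $n+m\le N$, and every event of positive probability has probability at least $e^{-N}$. As in [6], arithmetic operations and random draws have unit cost.

| Notation | Description |
|---|---|
| $L$ | $\ln N$ |
| $u\to Y$ | the event that $\eta_g(u)$ meets $Y$ |
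| $p(u,v)$ | $\Pr[u\to v]$ |
| $\tau_v(k)$ | the probability that $\eta_g(v)$ has at least $k$ nodes |
| $\ell(e)$ | $\lceil\log_2(N/w(e))\rceil$, the *price* of forcing $e$ |
| $\ell(F)$ | $\sum_{e\in F}\ell(e)$ |

### B. Sampling and Quota Problems

**Definition 1 (Sampler with slack $\alpha$).** The input is $\mathcal G$, a source $r$, an integer $k\geq 1$ with $\tau_r(k)>0$, and $\epsilon\in(0,1/2)$. The output is a number $Z$ and a sampling routine. With probability at least $1-\epsilon$, there is a distribution $\mu$ on sample graphs such that

- (S1) every $g$ in the support of $\mu$ has $|\eta_g(r)|\ge k/\alpha$;
- (S2) $\mu(g)\le\Pr[g]/Z$ for every $g$;
- (S3) $Z\ge(1-\epsilon)\tau_r(k)$;

and the routine draws from $\mu$ within any requested total variation distance $\delta$, with overhead polynomial in $1/\delta$.

For $\alpha=1$, these conditions place $\mu$ within distance $\epsilon$ of the exact conditional law. For any $\alpha$, summing (S2) over the support gives
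$$(1-\epsilon)\,\tau_r(k)\le Z\le\tau_r(k/\alpha).\tag{1}$$

**Definition 2 (Quota problem).** Given nonnegative edge costs, a root, a set of terminals and an integer $q$, find a cheapest tree that connects the root to at least $q$ terminals. Directed Steiner tree is the case in which all terminals must be reached.

A *$\rho$-approximation* always returns a feasible tree when one exists, and is within a factor $\rho$ of optimal with probability at least $1/2$.

### C. Known Tools

Let $A_1,\dots,A_i$ be increasing events. The *Harris inequality* [16] states that $\Pr[A_1\cap A_2]\ge\Pr[A_1]\Pr[A_2]$. The *BK inequality* [17] states that the events occur with pairwise disjoint witnessing sets of live edges with probability at most $\prod_j\Pr[A_j]$.

The directed quota problem has an $O(i^3q^{1/i})$-approximation in time $n^{O(i)}$ for every integer $i\ge2$ [18], [19]. The undirected problem in which every node is a terminal, rooted $k$-MST, has a polynomial-time 2-approximation [20].

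**Lemma 1 (Feng, Fu and Guo [6]).** *For $Y\subseteq V$, the probability $\Pr[r\to Y]$ has a fully polynomial randomized approximation scheme. If it is positive, $g$ can be sampled conditionally on $r\to Y$, within distance $\delta$, in time $\mathrm{poly}(N,1/\delta)$.*

The result in [6] estimates the probability for one target. For a set, join $Y$ to a new target by edges of weight one. For sampling, decide the edges one at a time. Each conditional probability is determined by two instances of the same problem.

We also use a standard decomposition of trees.

**Lemma 2.** *Let $a,h\ge1$ be integers. A tree rooted at $r$ with at least $2ah$ nodes contains edge-disjoint subtrees $T_1,\dots,T_a$, each with at least $h$ edges. Their sets of non-root nodes are disjoint. The path from $r$ to the root of $T_i$ uses no edge of $T_1,\dots,T_i$.*

*Proof.* Take a deepest node with at least $h$ edges below it. Each of its branches has at most $h$ edges, so some union of branches has between $h$ and $2h-1$ edges. Remove this union, keep the node, and repeat. After $a-1$ removals at least $h$ edges remain. ∎

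**Shortcoming of the Most Likely Tree.** A Steiner tree for the costs $\ln(1/w(e))$ does not answer our question. In a complete graph with weights $1/2$, the cascade almost always reaches everyone, although each tree on $k$ nodes is live with probability only $2^{1-k}$. The number of possible trees matters. We account for it by making the edges of a simulated sample graph free.

## III. Importance Sampling of Large Cascades

**Theorem 1.** *Given a $\rho$-approximation for the quota problem, there is a sampler that uses $\mathrm{poly}(N)$ time and $\mathrm{poly}(N)$ calls to it. Its slack is $O(\rho\log^6N)$ on directed networks and $O(\rho\log^3N)$ on undirected networks. All calls are on the graph $(V,E)$ with every node a terminal. In particular, the following bounds hold.*

| Network | Slack $\alpha$ | Time |
|---|---|---|
| undirected | $O(\log^3N)$ | $\mathrm{poly}(N)$ |
| directed, fixed $\gamma>0$ | $O(k^\gamma\log^6N)$ | $\mathrm{poly}(N)$ |
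| directed | $O(\log^9N)$ | $N^{O(\log N)}$ |

**Parameters.** Set
$$(K,K')=\begin{cases}(1300\lceil\log_2N\rceil^2,\ L)&\text{for directed networks,}\\(15,\ 1)&\text{for undirected networks.}\end{cases}$$
Let $\beta=c_0K'L^2$, where $c_0$ is the absolute constant of Theorem 3, and put
$$C=\rho\beta+2,\qquad a=\lceil8CL\rceil+2,\qquad h=\lfloor k/(2a)\rfloor,\qquad\alpha=16aK.$$

**Sampling Algorithm.** The sampler has three components.

1) *Rejection near easy nodes.* Some nodes start a cascade of size $h$ with inverse-polynomial probability. We condition on reaching one of them and reject small cascades.

2) *Forcing edges.* A *trial at $v$* draws $g$ conditionally on $r\to v$. It gives cost $0$ to live edges and cost $\ell(e)$ to the others, and runs the quota algorithm with root $r$ and quota $\lceil h/(4K)\rceil$. If $F$ is the set of non-live edges in the resulting tree, the trial outputs $g\cup F$ at price $\ell(F)$.

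3) *Selection.* Each candidate distribution comes with a number satisfying (S2). We keep the candidate whose number is largest.

> **Algorithm 1: Large-Cascade Sampling**
>
> 1. If $h=0$, return $Z=1$ and plain simulation.
> 2. By simulation, find a set $Y$ with $\{v:\tau_v(h)\ge N^{-8}\}\subseteq Y\subseteq\{v:\tau_v(h)\ge N^{-9}\}$.
> 3. Let $\mathcal A$ be the event that $r\to Y$ and $|\eta_g(r)|\ge h$. Compute $Z_0$ with $(1-\epsilon/2)\Pr[\mathcal A]\le Z_0\le\Pr[\mathcal A]$. If $Z_0>0$, let $\mu_0=\Pr[\,\cdot\mid\mathcal A]$.
> 4. For each $v$ with $p(r,v)>0$:
>    - Run $N^3$ trials at $v$. Let $b_v$ be the least $b$ such that at least a $1/(6N)$ fraction have price at most $b$.
>    - Compute $\hat p_v\in[p(r,v)/2,\ p(r,v)]$ and set $Z_v=\hat p_v2^{-b_v}/(36N)$.
>    - Let $\mu_v$ be the output law of a trial at $v$, conditioned on price at most $b_v$.
> 5. Return the largest of $Z_0$ and the $Z_v$, together with the rejection sampler for the corresponding distribution.

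The prices ensure that forcing is safe regardless of how the edges are selected.

**Lemma 3.** *Draw $g$ from a law $\nu$ with $\nu(g)\le\Pr[g]/p$. Choose $F\subseteq E\setminus g$ by any randomized rule, and suppose that $\ell(F)\le b$ with probability at least $\pi>0$. Conditioned on this event, the law $\mu$ of $g\cup F$ satisfies*
$$\mu(g')\le\frac{3\cdot2^b}{p\pi}\Pr[g']\quad\text{for every }g'.$$

*Proof.* For $F\subseteq g'$ with $\ell(F)\le b$,
$$\Pr[g'\setminus F]\le\Pr[g']\prod_{e\in F}w(e)^{-1}\le\Pr[g']\,2^bN^{-|F|}.$$
Sum over $F$, use $\sum_FN^{-|F|}\le(1+1/N)^m\le3$, and divide by $p\pi$. ∎

The difficult part is to show that a low price suffices.

## IV. Large Cascades via Ordinary Sample Graphs

### A. Concentration of the Cascade Size

For $s\ge1$, define
$$\Lambda_s(g)=\max\{|\eta_g(X)|:\ X\subseteq V,\ |\eta_g(X)|\ge s|X|\}.$$
This is the largest coverage by seeds that are chosen after seeing $g$ and yield at least $s$ nodes each on average. The empty seed set is allowed.

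**Theorem 2.** *For every network, every node $r$ and all $s,J\ge1$,*
$$\Pr\Big[\,|\eta_g(r)|\ge K\big(\mathbb E[\Lambda_s]+K'sJ\big)\Big]\le e^{-J}.$$

In an undirected network one seed covers a whole component, and the proof is short. In a directed network many nodes can have large cascades only because they reach the same hub. We therefore need a measure of coverage that discounts shared nodes and behaves well as the network is explored.

**Regularized Coverage.** Replace each directed edge $e=(u,v)$ by an edge $(u,z_e)$ of weight one and an edge $(z_e,v)$ of weight $w(e)$. The new node set $\bar V$ has at most $N$ nodes, and each has at most one random outgoing edge. Only nodes of $V$ count toward sizes.

Let $H$ be a directed graph on $R\subseteq\bar V$. For $y\in[0,1]^{R\cap V}$, write $y(A)=\sum_{x\in A\cap V}y_x$. Call $y$ *feasible* if $y(\eta_H(v))\le s$ for all $v\in R$. Put
$$D=\lceil\log_2N\rceil,\quad\lambda=1/D,\quad\kappa=1-e^{-\lambda},\quad\psi(t)=1-t+t\ln t,$$
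with $\psi(0)=1$. For a node set $B$, ignoring its nodes outside $R$, define
$$\Phi(H,B)=\min_{y\text{ feasible}}\Big[\sum_{x\in R\cap V}\psi(y_x)+\lambda\,y(\eta_H(B))\Big],$$
$$\Delta(H,B)=\Phi(H,B)-\Phi(H,\emptyset).$$

**Lemma 4.** *The following properties hold.*

*(a) For a subdivided sample graph $g$, we have $0\le\Phi(g,\emptyset)\le\Lambda_s(g)$.*

*(b) If $A,B'\subseteq R$ and $B'\subseteq\eta_H(B)$, then*
$$\Phi(H,B)\ge\Phi(H-A,B')+\kappa\,|A\cap V\cap\eta_H(B)|.$$

*(c) We have $\Delta\ge0$, $\ \Delta(H,\{v\})\le\lambda s$, and*
$$\Delta(H,B\cup B')\le(1+\lambda)\big(\Delta(H,B)+\Delta(H,B')\big).$$

*(d) Adding one edge to $H$ changes $\Phi(H,B)$ by at most $4sL$.*

To prove Theorem 2, we explore the cascade while keeping its frontier in $O(\log N)$ groups. A weighted sum of the expected values of $\Phi$ pays for the nodes discovered. Groups merge as in a binary counter, so the loss $1+\lambda$ in (c) compounds only to a constant. The details are in Appendices A and B.

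### B. Few Forced Edges Suffice

The seeds supplied by Theorem 2 may lie anywhere, and we must connect them to the source cheaply. Say that $x$ is *close to* $u$ if $p(u,x)\ge N^{-3}$. The next lemma confines the search to nodes close to a short skeleton.

**Lemma 5.** *Suppose that $\tau_v(h)\ge e^{-J}$ with $J\ge L$. There is a sequence $Q$ of at most $3J/L$ oriented edges such that:*

1. *$\ell(Q)=O(J)$;*
2. *the tail of each edge of $Q$ is close to $v$ or to the head of an earlier edge;*
3. *if $U$ is the set of nodes close to $v$ or to a head of $Q$, then in the induced network $\mathcal G[U]$ the cascade from $v$ has at least $h$ nodes with probability at least $e^{-8J}$.*

**Lemma 6.** *With probability at least $1-N^{-2}$, the following holds for all pairs with $x$ close to $u$. There is a set $F$ with $\ell(F)=O(L^2)$ such that $x\in\eta_{g\cup F}(u)$.*

**Theorem 3.** *There is an absolute constant $c_0$ such that, with $\beta=c_0K'L^2$, the following holds for every integer $h\ge1$. If $\tau_v(h)\ge e^{-J}$ and $J\ge L$, then*
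$$\Pr\Big[\exists F\subseteq E:\ \ell(F)\le\beta J\ \text{ and }\ |\eta_{g\cup F}(v)|\ge\frac h{4K}\Big]\ge\frac1{2N}.$$

*Proof.* Take $Q$ and $U$ from Lemma 5. Set $s=h/(18KK'J)$ and $t=\lceil4.5K'J\rceil$, so that $ts\ge h/(4K)$. We claim that, with probability at least $1/N$, at most $t$ seeds in $U$ cover at least $h/(4K)$ nodes.

If $s<1$, any $\lceil h/(4K)\rceil\le t$ nodes of $U$ will do, and they exist because $|U|\ge h$.

If $s\ge1$, apply Theorem 2 to $\mathcal G[U]$ with parameter $9J$. Since $e^{-8J}>e^{-9J}$, we get $h<K\,\mathbb E[\Lambda_s]+h/2$. Thus $\mathbb E[\Lambda_s]>h/(2K)$. As $\Lambda_s\le N$ and $h\ge18K$, the event $\Lambda_s\ge h/(4K)$ has probability at least $h/(4KN)\ge1/N$. On this event, take an optimal seed set and assign each covered node to one seed that reaches it. The average share is at least $s$. The $t$ seeds with the largest shares, or all seeds if there are fewer, prove the claim.

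With probability at least $1/N-1/N^2$, the event of Lemma 6 holds as well. Force $Q$. Use Lemma 6 to connect its tails in order, and then to connect the seeds. The total price is $O(J)+(|Q|+t)\,O(L^2)=O(K'L^2J)$. ∎

## V. Guarantees of the Sampler

### A. Correctness

Assume $h\ge1$, and write $J_v=-\ln\tau_v(h)$.

**Lemma 7.** *Algorithm 1 can be implemented within the resources stated in Theorem 1. With probability at least $1-\epsilon$, the quantities $Y$, $Z_0$ and $\hat p_v$ meet their specifications, every candidate satisfies (S1) and (S2), and*
$$Z_v\ge p(r,v)\,e^{-CJ_v}\quad\text{whenever }p(r,v)>0\text{ and }L\le J_v<\infty.\tag{2}$$

Inequality (2) loses a factor $C$ in the exponent. We recover it because a cascade of size $k$ must pay for many pieces of size $h$, while the sampler pays for only one.

**Lemma 8.** *On the event of Lemma 7, the returned number $Z$ satisfies*
$$\Pr\big[\,|\eta_g(r)|\ge k,\ r\not\to Y\big]\le\epsilon Z/2.$$

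*Proof.* Suppose that $|\eta_g(r)|\ge k$ and $r\not\to Y$. Apply Lemma 2 to a live tree spanning the cascade, and let $v_i$ be the root of $T_i$. Since $v_i\notin Y$ and $\tau_{v_i}(h)>0$, we have $8L<J_{v_i}\le N$. Put $S_i=\sum_{j\le i}J_{v_j}$.

Some $i\le a$ satisfies $S_i\ge2CJ_{v_i}$. Otherwise $S_i\ge(1+\frac1{2C})S_{i-1}$ for all $i\ge2$, which gives $S_a\ge e^{(a-1)/(4C)}>N^2$. This contradicts $S_a\le aN\le N^2$.

For this $i$, the event $r\to v_i$ and the events $|\eta_g(v_j)|\ge h$, $j\le i$, have disjoint witnesses. For a fixed sequence $v_1,\dots,v_i$ with the properties above, BK and (2) bound the probability of this by
$$p(r,v_i)e^{-S_i}\le p(r,v_i)e^{-CJ_{v_i}}e^{-S_i/2}\le ZN^{-4i}.$$
There are at most $N^i$ sequences of length $i$. The total is at most $Z\sum_{i\ge1}N^{-3i}\le\epsilon Z/2$. ∎

*Proof of Theorem 1.* If $h=0$, then $k/\alpha\le1$ and Line 1 is correct. Otherwise Lemma 7 gives (S1) and (S2), and Lemma 8 gives
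$$\tau_r(k)\le\Pr[\mathcal A]+\frac{\epsilon Z}2\le\frac Z{1-\epsilon/2}+\frac{\epsilon Z}2\le\frac Z{1-\epsilon}.$$
This is (S3). The slack is $16aK=O(\rho KK'L^3)$. The table follows from the quota algorithms of Section II-C, with $i$ constant or $i=\lceil\log_2N\rceil$ in the directed case. ∎

### B. Reverse Cascades and Extreme Quantiles

Each application below calls Theorem 1 at most $n$ times, with error parameter $\epsilon/n$.

**Reverse cascades.** Let $\Gamma_k$ be the sum, over all sources, of the probability that the reverse cascade has at least $k$ nodes. The normalizing constant of SKIS is $\Gamma_2$. Apply Theorem 1 to the reversed network at every source that can reach $k$ nodes, and choose the source in proportion to its returned number. The sum $Z$ of these numbers lies in $[(1-\epsilon)\Gamma_k,\ \Gamma_{k/\alpha}]$. Every sample has at least $k/\alpha$ nodes, and its probability is at most $n/Z$ times its probability under ordinary reverse sampling. This extends the rescaling property of [1], in relaxed form, to every threshold.

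**Quantiles.** Let $q(\delta)$ be the largest integer $k$ with $\tau_r(k)\ge\delta$. Find the largest $k$ whose returned number is at least $(1-\epsilon)\delta$. By (1),
$$q(\delta)/\alpha\le\lceil k/\alpha\rceil\le q((1-\epsilon)\delta).$$
The running time does not grow with $1/\delta$.

**Seed sets.** A seed set reduces to a single source by joining one seed to the others with edges of weight one.

### C. Necessity of the Slack

**Theorem 4.** *Suppose that directed networks have a sampler with nondecreasing slack $\alpha(N)$ and running time $T(N)$. Then the directed quota problem, and hence directed Steiner tree, has a randomized $O(\alpha(n^{O(1)})\log n)$-approximation whose running time is polynomial in the input size and $T(n^{O(1)})$. Moreover, a polynomial-time sampler with $\alpha=1$ on undirected networks implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Theorems 1 and 4 together give the equivalence stated in the abstract. They also transfer two known lower bounds.

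Hajiaghayi and Yun [21] exclude deterministic polynomial-time $n^{o(1)}$-approximations for directed Steiner tree unless FPT = W[1]. If randomized ones do not exist either, polynomial-time slack $N^{o(1)}$ is impossible, whereas Theorem 1 achieves $N^\gamma$ for every fixed $\gamma>0$.

Halperin and Krauthgamer [22] exclude the ratio $\log^{2-\gamma}n$ unless NP has randomized quasi-polynomial algorithms. Under that assumption, slack $\log^{1-\gamma}N$ is impossible even in quasi-polynomial time.

## VI. Extensions to Other Settings

**Exact conditioning for small $k$.** Combining two known tools gives $\alpha=1$ in time $2^{O(k)}\mathrm{poly}(N)$. Take a family of $2^{O(k)}\log n$ colorings of $V$ with $k$ colors such that every $k$-set receives distinct colors under some member [24]. Fix a coloring $c$. For a color set $S\ni c(v)$, let $f(v,S)$ state that some live tree rooted at $v$ uses each color of $S$ exactly once and no other color. This is true for $S=\{c(v)\}$. Otherwise,
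$$f(v,S)=\bigvee_{(v,u)\in E}\ \ \bigvee_{c(u)\in S'\subseteq S\setminus\{c(v)\}}f(v,S\setminus S')\wedge[(v,u)\text{ live}]\wedge f(u,S').$$
The circuit for $f(v,S)$ mentions only edges with both end colors in $S$, so the three conjuncts mention disjoint edge sets. Round the weights to polynomially many bits, and represent each coin by a comparison on its own fair bits. The disjunction of $f(r,\{1,\dots,k\})$ over the colorings is then a decomposable (DNNF) circuit for the event $|\eta_g(r)|\ge k$. Meel and de Colnet [25] approximately count and sample the satisfying assignments of such a circuit in time polynomial in its size.

**Linear Threshold model.** The threshold-two sampler of [1] extends to this model, but Theorem 1 does not. Here a reverse cascade is a simple path, and with weights $1/d_{in}(v)$ every simple path ending at the source has positive probability. A sampler with slack $\alpha$ would therefore approximate the longest directed path within a factor $\alpha$. This is NP-hard for $\alpha=n^{1-\gamma}$ [26].

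## VII. Conclusion

Under the independent cascade model, rare large cascades can be generated by simulating the network and forcing a few more edges. On directed networks the slack this requires is, up to polylogarithmic factors, that of the quota Steiner problem.

The results are theoretical. The polynomial running times are large, and we report no experiments. For $\alpha>1$, the sampler obeys the density bound (S2) but need not produce the conditional law itself. Whether undirected networks admit constant slack remains open.

## Appendix

### A. Proof of Lemma 4

The function $\psi$ is convex and nonnegative on $[0,\infty)$, and $\psi(1)=0$. Moreover,
$$\min_{t\ge0}\,(\psi(t)+\lambda t)=\kappa\ge\frac\lambda{1+\lambda}.\tag{3}$$

**(a)** Start with $X=\emptyset$. While some node of $V$ reaches at least $s$ uncovered nodes of $V$, add it to $X$. The final set covers at least $s|X|$ nodes, and hence at most $\Lambda_s(g)$. Set $y_x=0$ on covered nodes and $y_x=1$ elsewhere. This vector is feasible, since each $z_e$ reaches only nodes that the tail of $e$ reaches. Its objective value is the number of covered nodes.

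**(b)** Restrict a minimizer for $(H,B)$ to the nodes outside $A$. It remains feasible, and $\eta_{H-A}(B')\subseteq\eta_H(B)\setminus A$. Every deleted term is nonnegative. By (3), each node of $A\cap V\cap\eta_H(B)$ contributed at least $\kappa$.

**(c)** Let $y^*$ be a minimizer for $(H,\emptyset)$. The feasible set is convex and contains a strictly positive vector, and $\psi'(0^+)=-\infty$. Hence $y^*$ is strictly positive. Optimality gives $\sum_x(y_x-y_x^*)\ln y_x^*\ge0$ for every feasible $y$. Combining this with the identity
$$\psi(y_x)=\psi(y_x^*)+(y_x-y_x^*)\ln y_x^*+y_x^*\,\psi(y_x/y_x^*),$$
we see that the objective of $y$ for $(H,B)$ is at least
$$\Phi(H,\emptyset)+\sum_{x\in\eta_H(B)\cap V}y_x^*\big(\psi(y_x/y_x^*)+\lambda y_x/y_x^*\big).$$
Use (3) for a lower bound and the choice $y=y^*$ for an upper bound. This gives
$$\frac\lambda{1+\lambda}\,y^*(\eta_H(B))\le\Delta(H,B)\le\lambda\,y^*(\eta_H(B)).$$
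All three claims follow, because $y^*$ is feasible and $B\mapsto y^*(\eta_H(B))$ is subadditive.

**(d)** Let $H'=H+(u,v)$. Reach sets only grow, so $\Phi(H',B)\ge\Phi(H,B)$. Take a minimizer $y$ for $(H,B)$ and set it to zero on $\eta_H(v)$. For every $S$ we have $\eta_{H'}(S)\subseteq\eta_H(S)\cup\eta_H(v)$. Thus the new vector is feasible for $H'$, and its $\lambda$-term is no larger than before. The remaining terms increase by
$$\sum_{x\in\eta_H(v)\cap V}y_x\big(1+\ln(1/y_x)\big).$$
A term with $y_x\ge1/N$ is at most $(1+L)y_x$. Any other term is at most $(1+L)/N$, since $t(1+\ln(1/t))$ increases on $(0,1]$. The sum is at most $(1+L)(s+1)\le4sL$. ∎

### B. Proof of Theorem 2

**Undirected networks.** In this paragraph let $h=\lceil s\rceil$ and $a=\lceil e^2\,\mathbb E[\Lambda_s]/h+J\rceil$. Let $A_x$ be the event that the component of $x$ has at least $h$ nodes. Choosing one seed in each such component shows that $\sum_x\Pr[A_x]\le\mathbb E[\Lambda_s]$.

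If $|\eta_g(r)|\ge2ah$, Lemma 2 gives at least $h^a$ sets $\{x_1,\dots,x_a\}$ whose events $A_{x_i}$ have disjoint witnesses: pick one non-root node from each subtree. By BK and Markov's inequality,
$$\Pr[\,|\eta_g(r)|\ge2ah]\le\frac{\mathbb E[\Lambda_s]^a}{h^a\,a!}\le\Big(\frac{e\,\mathbb E[\Lambda_s]}{ha}\Big)^a\le e^{-J}.$$
Finally, $2ah\le15(\mathbb E[\Lambda_s]+sJ)$.

**Directed networks.** We work in the subdivided network. To *explore* a node is to reveal its outgoing edges. Let $R$ be the set of unexplored nodes. Given the history, the induced graph $g[R]$ has its original product law. With expectations taken under that law, define
$$\phi(R,B)=\mathbb E\,\Phi(g[R],B),\qquad d(R,B)=\phi(R,B)-\phi(R,\emptyset)\ge0.$$

*Step 1: the potential.* The *frontier* consists of the unexplored nodes already known to be reachable from $r$. We store it as $R\cap(F_0\cup\dots\cup F_D)$, where the groups $F_j$ may overlap or be empty. Put $c_j=(1+\lambda)^{D-j}\in[1,3]$ and
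$$\Pi=6\,\phi(R,\emptyset)+\sum_{j=0}^Dc_j\,\phi(R,F_j).$$
The coefficients sum to at most $4D$, since $N$ is large.

A set $B$, possibly empty, is *inserted* as in a binary counter. Let $j$ be the lowest unoccupied position. Occupy it with $F_j=B\cup F_0\cup\dots\cup F_{j-1}$, and make the lower positions empty and unoccupied. There will be at most $N+1<2^{D+1}$ insertions, so the counter never overflows.

Note that $\Pi$ is a fixed multiple of $\phi(R,\emptyset)$ plus $\sum_jc_j\,d(R,F_j)$. Lemma 4(c) gives
$$c_{i+1}\,d(R,B'\cup B'')\le c_i\,d(R,B')+c_i\,d(R,B''),$$
so carries do not increase $\Pi$. Hence inserting $B$ raises $\Pi$ by at most $3d(R,B)$.

We start with $R=\bar V$ and insert $\{r\}$. By Lemma 4(a) and (c), the initial potential satisfies
$$\Pi_0\le4D\,\mathbb E[\Lambda_s]+3s.\tag{4}$$

*Step 2: one round.* Condition on the history, and let $R$, $F_j$ and $\Pi$ denote the values at the start of the round. Choose a frontier node $v$, say $v\in F_{j^*}$. Explore from $v$ within $R$, one node at a time. After $t$ steps, let $A_t$ be the set explored in this round. Let $B_t$ be the set of nodes of $R\setminus A_t$ discovered from $v$ in this round, with $B_0=\{v\}$. Each step explores a node of $B_t$. Define
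$$M_t=\mathbb E\Big[6\,\Phi(g[R],\emptyset)+\sum_jc_j\,\Phi(g[R],F_j)\ \Big|\ \text{first }t\text{ steps}\Big]-\Pi.$$
This is a martingale with $M_0=0$. Each step reveals at most one random edge. By Lemma 4(d), the increments are at most $\sigma=16DsL$ in absolute value.

Stop when $B_t=\emptyset$ or $|M_t|\ge\sigma$, and call the final values $A,B,M$. At least one step is taken, $|M|\le2\sigma$, and $\mathbb E[M]=0$. Replace $R$ by $R'=R\setminus A$ and insert $B$. The groups now represent the new frontier. Let $\Pi'$ be the potential for $R'$ before the insertion, and $\Pi^+$ the potential after it. Lemma 4(b) and Step 1 give
$$\Pi'\le\Pi,\qquad\Pi^+\le\Pi'+3d(R',B).\tag{5}$$

*Step 3: accounting.* Every node of $A\cup B$ is reachable from $v$ in $g[R]$. By Lemma 4(b),
$$\Phi(g[R],F_j)\ge\Phi(g[R'],F_j)+\kappa\,|A\cap V|\cdot\mathbf 1[j=j^*].$$
We also have
$$\Phi(g[R],\emptyset)\ge\Phi(g[R'],B)-\lambda s\cdot\mathbf 1[B\ne\emptyset].$$
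For $B=\emptyset$ this is Lemma 4(b). Otherwise, use $\Phi(g[R],\emptyset)\ge\Phi(g[R],\{v\})-\lambda s$ from (c), and then (b).

Take expectations conditional on the round, and use $c_{j^*}\ge1$:
$$\Pi+M\ge\Pi'+\kappa|A\cap V|+6d(R',B)-6\lambda s\cdot\mathbf 1[B\ne\emptyset].$$
If $B\ne\emptyset$, then $|M|\ge\sigma\ge60\lambda s$. So the subtracted term is always at most $|M|/10$. Put
$$u=\Pi'-\Pi\le0,\qquad x=\tfrac\kappa2|A\cap V|+3d(R',B)\ge0.$$
We have shown that $u+2x\le M+|M|/10$.

If $M\le0$, then $u+x\le u+2x\le0.9M$. If $M>0$, then $u+x\le(u+2x)/2\le0.55M$. In both cases, (5) yields
$$\xi:=\Pi^+-\Pi+\tfrac\kappa2|A\cap V|\le u+x\le0.725M-0.175|M|.$$

*Step 4: the exponential bound.* Let $\theta=1/(20\sigma)$ and $\zeta=\theta(0.725M-0.175|M|)$. Then $|\zeta|\le\theta|M|\le0.1$, and
$$e^{\theta\xi}\le1+\zeta+\zeta^2\le1+\zeta+0.1\,\theta|M|\le1+0.725\,\theta M.$$
Thus $\mathbb E[e^{\theta\xi}]\le1$ given the earlier rounds.

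After at most $N$ rounds the frontier is empty, and the explored set is the cascade of $r$. The values $\xi$ telescope, and the final potential is nonnegative. Counting only nodes of $V$, we obtain
$$\mathbb E\exp\big(\theta\kappa\,|\eta_g(r)|/2\big)\le e^{\theta\Pi_0}.$$
By Markov's inequality, $|\eta_g(r)|\ge(2/\kappa)(\Pi_0+20\sigma J)$ has probability at most $e^{-J}$. By (3), $2/\kappa\le4D$. Together with (4), this bounds the threshold by
$$4D\big(4D\,\mathbb E[\Lambda_s]+3s+320DsLJ\big)\le1300D^2\big(\mathbb E[\Lambda_s]+LsJ\big).\qquad∎$$

### C. Proof of Lemma 5

Fix a rule that selects, for each $g$, a live tree rooted at $v$ spanning $\eta_g(v)$. Orient it away from $v$, and define *cells* from the leaves upward. The cell of $u$ starts as $\{u\}$. For each child $u'$, if every node in the cell of $u'$ is close to $u$, merge that cell into the cell of $u$. Otherwise, call $(u,u')$ a *link*.

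The final cells partition the tree. Their top nodes are $v$ and the heads of the links, and every node is close to the top of its final cell.

Each link $(u,u')$ begins a live path that continues inside the cell of $u'$ and ends at a node $x$ with $p(u,x)<N^{-3}$. These paths are edge-disjoint, because each of their edges enters a node of the corresponding final cell. By BK and a union bound over endpoints,
$$\Pr[\text{at least }i\text{ links}]\le(N^2\cdot N^{-3})^i=N^{-i}.$$
Take $i=\lceil(J+1)/L\rceil\le3J/L$. With probability at least $e^{-J}/2$, the cascade has at least $h$ nodes and fewer than $i$ links. There are at most $(2m+1)^i\le e^{6J}$ such link sets. Hence, for some fixed set $Q$, the event
$$\mathcal E=\{|\eta_g(v)|\ge h\text{ and the link set is }Q\}$$
has probability at least $e^{-8J}$.

On $\mathcal E$ every edge of $Q$ is live, so $\prod_{e\in Q}w(e)\ge e^{-8J}$. Together with $|Q|\le3J/L$, this gives property 1. Ordering $Q$ from the top down in any one outcome of $\mathcal E$ gives property 2. On $\mathcal E$ the whole tree lies in $U$, which gives property 3. ∎

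### D. Proof of Lemma 6

Fix $x$ close to $u$, and delete all edges of weight below $N^{-5}$. The connection probability remains at least $N^{-3}-N^{-4}\ge N^{-4}$. Every remaining edge has price $O(L)$. We work in the remaining network.

Put $S_0=\{u\}$. Let $S_{i+1}$ consist of $\eta_g(S_i)$ and all its out-neighbors, whether the connecting edges are live or not. By induction, each node of $\eta_g(S_i)$ can be reached from $u$ by forcing at most $i$ edges.

Computing $S_i$ reveals only edges with both ends in $S_i$, and these edges do not affect $\eta_g(S_i)$. Let $q_i$ be the probability that the set $S_i$ reaches $x$ in a fresh sample graph. Then $q_i$ is also the conditional probability that $x\in\eta_g(S_i)$ given the past. The sequence $q_i$ is nondecreasing. We claim that
$$\Pr[\,q_{i+1}\ge\min\{1,2q_i\}\mid\text{past}\,]\ge1/2.\tag{6}$$

If $q_i>1/2$, this holds because $x\in S_{i+1}$ with probability at least $q_i$.

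Suppose that $q_i\le1/2$. Compute $\eta_g(S_i)$ by revealing, one at a time, edges from reached nodes to unreached nodes. Let $M_t$ be the conditional probability that $x\in\eta_g(S_i)$. Let $M_t^+$ be the value it would take if the next edge were live, so that $M_{t+1}\le M_t^+$.

Stop *early* if $M_t^+\ge2q_i$, before revealing that edge. Otherwise stop when the search ends. In either case the stopped value is below $2q_i\le1$. If the search ends, that value is $0$ or $1$, so it is $0$. Optional stopping gives $q_i\le2q_i\Pr[\text{early stop}]$.

At an early stop, let $S$ consist of the reached nodes and the head of the next edge. Then $S\subseteq S_{i+1}$. The revealed live edges lie inside $S$, and the revealed non-live edges can only hurt. So $M_t^+$ is at most the probability that $S$ reaches $x$ in a fresh sample graph. This gives $q_{i+1}\ge2q_i$ and proves (6).

After $4\lceil\log_2N\rceil$ successes in (6) we have $q_i=1$, and then $x\in\eta_g(S_i)$ almost surely. By Hoeffding's inequality, $100\lceil\log_2N\rceil$ stages give this many successes except with probability at most $N^{-4}$. The price is then $O(L^2)$. A union bound over the pairs completes the proof. ∎

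### E. Proof of Lemma 7

We analyze exact conditional samples. The algorithm draws only polynomially many, so Lemma 1 makes their total sampling error as small as required. Failure probabilities of estimates are reduced by taking medians.

*Line 2.* Run $N^{10}$ simulations. Put $v$ in $Y$ if its cascade has at least $h$ nodes in at least an $N^{-8}/2$ fraction of them. Chernoff bounds give both required inclusions.

*Line 3.* If $r$ cannot reach $Y$, set $Z_0=0$. Otherwise, the Harris inequality gives
$$\Pr[\mathcal A]\ge\max_{v\in Y}p(r,v)\,\tau_v(h)\ge N^{-10}\Pr[r\to Y].$$
Thus polynomially many samples conditioned on $r\to Y$ suffice to estimate $\Pr[\mathcal A\mid r\to Y]$ within relative error $\epsilon/20$, and to sample $\mu_0$ by rejection. Multiply by an equally accurate estimate of $\Pr[r\to Y]$ and by $1-\epsilon/4$ to obtain $Z_0$. Property (S2) holds because $Z_0\le\Pr[\mathcal A]$.

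*Line 4.* Let $\pi_v(b)$ be the probability that a trial at $v$ has price at most $b$. Prices are polynomially bounded integers. By Hoeffding's inequality and a union bound, all empirical values of $\pi_v(b)$ are accurate within $1/(12N)$, except with probability $e^{-\Omega(N)}$. Hence $\pi_v(b_v)\ge1/(12N)$. Rejection sampling from $\mu_v$ is therefore efficient, and Lemma 3 with $p=p(r,v)$ gives $Z_v\mu_v(g)\le\Pr[g]$.

Now suppose that $L\le J_v<\infty$. The event in Theorem 3, with $J=J_v$, is increasing. By the Harris inequality, it still has probability at least $1/(2N)$ given $r\to v$. When both events hold, the quota instance rooted at $r$ has optimum at most $\beta J_v$. Hence $\pi_v(\rho\beta J_v)\ge1/(4N)$, which implies $b_v\le\rho\beta J_v$. Since $72N\le e^{2J_v}$,
$$Z_v\ge\frac{p(r,v)\,2^{-\rho\beta J_v}}{72N}\ge p(r,v)\,e^{-CJ_v}.$$

Finally, $h\ge1$ implies $h\ge k/(4a)$. Every candidate produces cascades with at least $h/(4K)\ge k/\alpha$ nodes, which is (S1). ∎

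### F. Proof of Theorem 4

Take a feasible quota instance on $n$ nodes and $m\le n^2$ edges. An optimum of zero can be detected by graph search. Otherwise, guess the largest cost $c_{\max}$ in an optimal tree, delete costlier edges, and round each cost up to a positive multiple of $c_{\max}/n$. At the loss of a factor two, we may thus assume integer costs $c(e)\in[1,n]$. Let $\mathrm{OPT}$ be the optimum. Set $M=m+10$ and $w(e)=2^{-Mc(e)}$.

We build a solution in rounds. Suppose that $t$ more terminals are needed. Attach $n^2$ new leaves to each unreached terminal by edges of weight one. Run the sampler with $k=tn^2$ and $\epsilon=1/4$. The input has size $n^{O(1)}$; let $\alpha$ bound the slack at this size. We may assume $\alpha\le n/2$, since shortest paths already give an $n$-approximation.

An optimal tree contains at least $t$ unreached terminals. By (S3), $Z\ge2^{-M\cdot\mathrm{OPT}-1}$. Under the original law, the live original edges cost more than $\mathrm{OPT}$ with probability at most $2^m2^{-M(\mathrm{OPT}+1)}$. By (S2), this event has $\mu$-probability at most $2^{-9}$. By (S1), every sample from $\mu$ reaches at least
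$$\frac{tn^2/\alpha-n}{n^2}\ge\frac t{2\alpha}$$
new terminals.

Repeat the whole call $O(\log n)$ times with $\delta=1/100$. Among the samples that reach this many new terminals, take a cheapest one and add its live original edges to the solution. With high probability it costs at most $\mathrm{OPT}$. After $O(\alpha\log n)$ rounds the quota is met. If some round fails, return the shortest-path solution.

For the last statement, use the same weights on a rooted $k$-MST instance with small positive integer costs, without rounding or new leaves. With $\alpha=1$, the same calculation shows that a sample contains an optimal tree with constant probability. That problem is NP-hard [23]. ∎
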